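# Max-Margin Works at Every Depth: Sharp Thresholds for Generalization without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform convergence (UC) can fail to explain why an overparameterized classifier generalizes. Glasgow, Wei, Wootters and Ma (2022) showed that near-maximality of the margin can replace it on XOR cluster data. Their theorem concerns two-layer networks with a fixed second layer and activation $\mathrm{relu}^h$, $1<h<2$, in dimension $d\ge cn$. We prove an extremal margin bound that also covers ordinary ReLU networks of any depth, with every layer trained. It assumes no lower bound on $d/n$, and it improves the test error of the max-margin solution from $e^{-\Omega(1/\sigma^2)}$ to $e^{-\Omega(n/(d\sigma^4))}$, where $\sigma$ is the noise level. In high dimension no algorithm has an exponent of better order. For ReLU networks we determine both thresholds in the signal-to-noise ratio $\kappa=n/(d\sigma^2)$, and neither depends on depth. In the high-dimensional limit, all near-max-margin networks generalize if and only if $\kappa>4$, and the best UC bound is then exactly $\min(1,36/\kappa^2)$. So for $4<\kappa\le6$, ReLU networks generalize while UC is vacuous, a regime previously expected to be empty. Our main tool is a sharp inequality for the areas spanned by four points as they pass through a deep network.

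## 1 Introduction

Most explanations of generalization show that training and test loss are close over a whole class of models. Nagarajan and Kolter (2019) showed that such *uniform convergence* (UC) bounds can be vacuous even when the class contains only typical outputs of the learning algorithm. Other arguments are needed in these settings.

Glasgow, Wei, Wootters and Ma (2022), henceforth GWWM, gave one for a nonlinear problem. Their data form four clusters in an XOR pattern, with noise of variance $\sigma^2$ in each of the other directions. They proved that if $\kappa=n/(d\sigma^2)$ exceeds a threshold $\kappa_{\rm gen}$ and $d\ge cn$, every near-max-margin two-layer network has test error at most $e^{-1/(c\sigma^2)}$. They also proved that UC is vacuous for $\kappa_{\rm gen}<\kappa<4$. Only the first layer is trained, and the activation must be $\mathrm{relu}^h$ with $1<h<2$. At $h=1$ their two thresholds meet, and they did not expect ReLU networks to have a regime of generalization without UC.

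We strengthen their results in three ways.

1. **Architecture.** Theorem 3.1 covers their model, the case $h=1$, and fully trained ReLU networks of any depth. The threshold is sharp in each case (Theorem 3.2).
2. **Dimension and rate.** We remove the assumption $d\ge cn$ and gain a factor of $\kappa$ in the error exponent of the max-margin solution. In high dimension the new exponent has optimal order (Theorem 3.3). For $n\ge cd$, the max-margin solution has zero test error.
3. **Uniform convergence.** We prove that UC is vacuous in a strictly larger range for every $h$. For ReLU networks we compute the best UC bound exactly (Theorem 3.4).

| | $\kappa\le4$ | $4<\kappa\le6$ | $\kappa>6$ |
|---|---|---|---|
| Near-max-margin solutions | some have error $\ge1/2$ | all generalize | all generalize |
| Best UC bound | | $1$ (vacuous) | $36/\kappa^2$ |

*Table 1: ReLU networks of any fixed depth, as $n\to\infty$ and $d/n\to\infty$.*

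### 1.1 Additional Related Work

One line of work follows the gradient descent trajectory of two-layer networks on XOR data (Frei, Chatterji and Bartlett, 2022; Xu et al., 2023; Meng, Zou and Cao, 2023; Glasgow, 2023). Some of these results allow label noise or a lower signal-to-noise ratio than ours. They describe particular iterates, whereas we study all near-maximizers of the margin. Wei et al. (2019) show that global minimizers of the weakly regularized logistic loss are such near-maximizers, and give a UC-based bound for XOR. Margin maximization also yields benign overfitting for two-layer leaky ReLU networks on linearly separable samples (Frei, Vardi, Bartlett and Srebro, 2023; Karhadkar et al., 2024).

The closest precedent for our treatment of depth is Súkeník, Mondelli and Lampert (2023). They solve the deep unconstrained features model for two classes by tracking the singular values of two feature vectors through ReLU layers. The two-point version of our area argument is essentially theirs. In their model each class can be collapsed to one point for free. Here it cannot, and we need an inequality for four points.

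Yang, Bai and Mei (2021) compute exact UC bounds for random feature regression. Lower bounds like Theorem 3.3 are known for Gaussian mixtures (see Minsker, Ndaoud and Shen, 2021).

From GWWM we borrow the split into signal and overfitting components, the reduction to one example per cluster, the resulting three-variable problem, and the use of the opposite distribution for one-sided bounds. Defeating UC with a second sample coupled to the first is the idea of Nagarajan and Kolter.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $t_+=\max(t,0)$, applied entrywise.

▶ **Data Distribution.** Let $d\ge3$ and fix orthonormal $\mu_1,\mu_2\in\mathbb R^d$. The cluster centers and labels are
$$(z_1,z_2,z_3,z_4)=(\mu_1,-\mu_1,\mu_2,-\mu_2),\qquad (y_1,y_2,y_3,y_4)=(1,1,-1,-1).$$
An example from $\mathcal D$ is $(z_a+\xi,y_a)$, where $a$ is uniform. The noise $\xi$ is independent of $a$ and uniform on the sphere of radius $\sigma\sqrt{d-2}$ in $\{\mu_1,\mu_2\}^\perp$. The training set is $S\sim\mathcal D^n$, and $\kappa=n/(d\sigma^2)$.

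▶ **Models.** A *normalized network* is $f(x)=F(Wx)$, where $W\in\mathbb R^{m\times d}$ and $\|W\|=1$. Let $\phi(t)=t_+^h$. The *head* $F$ has one of two forms.

* **Shallow model (GWWM).** Here $h\in[1,2)$, the depth is $L=2$, $4\mid m$, and $\alpha\in\{\pm1\}^m$ is fixed with $\sum_i\alpha_i=0$. The head is
$$F(s)=4m^{h/2-1}\sum_i\alpha_i\phi(s_i).$$
* **Deep ReLU model.** Here $h=1$, $L\ge2$, $m\ge4$, and all other hidden widths are at least $2$. The head is
$$F(s)=\sqrt8\,g(s_+),\qquad g(r)=w^T\big(M_{L-2}\cdots(M_1r)_+\cdots\big)_+.$$
All weights are trained, subject to $\|M_\ell\|^2=\|w\|^2=2$. For $L=2$, $g(r)=w^Tr$.

The numerical factors only fix units. Any network with nonzero layers can be normalized by rescaling each layer, and this does not change its predictions.

### 2.1 Background and Definitions on Uniform Convergence

The margin is $\gamma(f,S)=\min_{(x,y)\in S}yf(x)$. Let $\gamma^*(S)$ be its maximum over normalized networks of the given architecture.

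**Definition 2.1.** A normalized network $f$ is a *$(1-\epsilon)$-max-margin solution* if $\gamma(f,S)\ge(1-\epsilon)\gamma^*(S)$.

By the AM–GM inequality, a deep network within a factor $1-\epsilon$ of the best margin for its total parameter norm satisfies this definition after normalization.

Let $\mathcal L_{\mathcal D}(f)$ and $\mathcal L_S(f)$ be the population and empirical probabilities of $yf(x)\le0$. The next definition follows Nagarajan and Kolter, and its one-sided version follows GWWM.

**Definition 2.2.** A class $\mathcal H$ is *useful* for an algorithm $\mathcal A$ on $\mathcal D$ if $\Pr[\mathcal A(S)\in\mathcal H]\ge3/4$. The *best UC bound* $\epsilon_{\rm unif}(\mathcal A)$ is the infimum of those $u$ for which some useful $\mathcal H$ satisfies
$$\Pr\Big[\sup_{f\in\mathcal H}|\mathcal L_{\mathcal D}(f)-\mathcal L_S(f)|\ge u\Big]\le\frac14.$$
The *best one-sided bound* $\epsilon^+_{\rm unif}(\mathcal A)$ omits the absolute value. It requires both conditions to hold for $\mathcal D$ and also for the distribution $\bar{\mathcal D}$ with reversed labels.

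The *high-dimensional limit* means that $\kappa,h,L$ are fixed, $n\to\infty$ and $d/n\to\infty$. Thus $\sigma\to0$. The widths may vary arbitrarily.

## 3 Main Results

All results about networks apply to both models. Define
$$\kappa_{\rm gen}=2^{1+2/h}-4,\qquad\kappa_{\rm uc}=2+2^{1+1/h}.$$
The first is the threshold of GWWM in closed form. We always have $0<\kappa_{\rm gen}\le4<\kappa_{\rm uc}$. For ReLU, $\kappa_{\rm gen}=4$ and $\kappa_{\rm uc}=6$.

**Theorem 3.1 (Extremal-Margin Generalization at Every Depth).** *For $\delta>0$ there is $c=c(\delta,h,L)$, independent of the widths, with the following property. Suppose $\kappa\ge\kappa_{\rm gen}+\delta$ and $\sigma^2\le1/c$. With probability at least $1-3e^{-n/c}$, for all $\epsilon\in[0,1/c]$, every $(1-\epsilon)$-max-margin solution satisfies*
$$\mathcal L_{\mathcal D}(f)\le\exp\Big(-\frac1{c\,\sigma^2(\epsilon+1/\kappa)}\Big).$$
*If also $n\ge cd$, the term $1/\kappa$ can be deleted. In that case every exact max-margin solution has zero test error.*

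This contains the XOR generalization theorem of GWWM. Their assumption that $d/n$ is large forces $\sigma^2=n/(d\kappa)$ to be small, and $\epsilon+1/\kappa$ is bounded. For $\epsilon\le1/\kappa$ our exponent has order $n/(d\sigma^4)$, which they obtained only for their linear problem.

The next two theorems show that the threshold and this exponent are sharp.

**Theorem 3.2 (The Threshold is Sharp).** *In the high-dimensional limit, for every $\kappa>0$,*
$$\gamma^*(S)^{2/h}\to\frac{4+\max(\kappa,\kappa_{\rm gen})}{\kappa}\quad\text{in probability}.$$
*If $\kappa\le\kappa_{\rm gen}$, then with probability tending to one some $(1-o(1))$-max-margin solution has test error at least $1/2$.*

**Theorem 3.3 (The Exponent is Optimal).** *There is an absolute constant $c$ such that, if $d\ge cn$ and $1\le n/(d\sigma^4)\le d/c$, then every learning algorithm $\mathcal A$ satisfies, for some choice of $\mu_1,\mu_2$,*
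$$\mathbb E\,\mathcal L_{\mathcal D}(\mathcal A(S))\ge\exp\big(-cn/(d\sigma^4)\big).$$

Finally, we determine what UC can prove.

**Theorem 3.4 (The Best UC Bound).** *Let $\kappa>\kappa_{\rm gen}$, and let $\mathcal A$ return $(1-\epsilon)$-max-margin solutions with $\epsilon\to0$. In the high-dimensional limit:*

*(a) Both $\epsilon_{\rm unif}(\mathcal A)$ and $\epsilon^+_{\rm unif}(\mathcal A)$ are at least $\min(1,\kappa_{\rm uc}^2/\kappa^2)-o(1)$.*

*(b) For ReLU networks of any depth, $\epsilon_{\rm unif}(\mathcal A)\to\min(1,36/\kappa^2)$.*

By Theorem 3.1, the test error tends to zero throughout this range.

**Key intuitions.** Take $h=1$. A unit-norm neuron can serve the positive class in two ways. It can memorize the noise of both positive clusters, and then its activations on the two clusters sum to $\sqrt{8/\kappa}$. Or it can point at the empirical mean $\bar x_a$ of one cluster, which gives $\sqrt{1+4/\kappa}$. The second option uses the signal, and it wins exactly when $\kappa>4$. We show that the whole network then behaves like a multiple of $\sum_ay_a(\bar x_a^Tx)_+$, whatever its depth.

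To fool this network, a second sample can correlate its noise with all four means at once. Using the rows of a $4\times4$ Hadamard matrix, it lowers the correct neuron by $2/\kappa$ and raises both wrong neurons by $2/\kappa$. The margin becomes $1-6/\kappa$.

## 4 Conclusion

On XOR data, extremal margin bounds apply to ReLU networks of any depth, and depth moves neither threshold.

Several questions remain open. Our networks have no biases, and our constants depend on depth. We study global near-maximizers of the margin, which gradient descent need not find. Finally, Theorem 3.1 allows $d<n$, but small $\sigma$ then forces $\kappa$ to be large. So it does not answer the question of GWWM about generalization with vacuous UC when $d<n$.

## A Proof Overview

**Depth does not increase the margin.** Select one training example from each cluster. Lemma C.1 bounds the margin sharply in terms of the first hidden layer on these four examples. A Lipschitz bound would lose a factor $\sqrt2$ per layer, so we instead track the area spanned by the two class sums. A ReLU layer can increase this area, but only up to a level set by a second area that never increases.

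**Near-maximality forces the first layer to use the signal.** The bound of Lemma C.1 is a sum over neurons. Lemma C.3 bounds each term with an explicit deficit. A small total deficit means that the hidden representation of a typical training example is nearly a multiple of that of its cluster center. By homogeneity, the center is classified correctly.

**Near-maximality determines the network.** Lemma C.2 treats near-equality in Lemma C.1. It reduces the study of UC to a problem in $\mathbb R^4$.

## B Auxiliary Lemmas

Put $D=d-2$, $k=\kappa/4$ and $k_0=\kappa_{\rm gen}/4=2^{2/h-1}-1$. Write the training inputs as $x_j=z_{a(j)}+\xi_j$. Let $J_a=\{j:a(j)=a\}$ and $n_a=|J_a|$, and let $\Xi$ have columns $\xi_j$. The constant $C$ may change between occurrences and depends only on $\delta,h,L$. In the high-dimensional limit it may also depend on $\kappa$.

**Lemma B.1 (Heads).** *The head is positively $h$-homogeneous, $F(s)=F(s_+)$, and*
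$$|F(s)-F(s')|\le C(\|s\|+\|s'\|)^{h-1}\|s-s'\|.\tag{1}$$
*If $\frac14\sum_{a=1}^4\|w_a\|^2=1$, then $x\mapsto\sum_ay_a\phi(w_a^Tx)$ is a normalized network.*

*Proof.* The first two properties are immediate. In the shallow model, (1) follows from the mean value theorem and Hölder's inequality, in the form
$$\sum_i(|s_i|+|s_i'|)^{h-1}|s_i-s_i'|\le m^{1-h/2}(\|s\|+\|s'\|)^{h-1}\|s-s'\|.$$
For the last claim, use $m/4$ rows equal to $w_a/\sqrt m$, placed where $\alpha_i=y_a$.

In the deep model each layer of $g$ is $\sqrt2$-Lipschitz, which gives (1). For the last claim, give $W$ the rows $w_a/2$. If $L=2$, take $w=(1,1,-1,-1)/\sqrt2$. Otherwise give $M_1$ the rows $(1,1,0,0)/\sqrt2$ and $(0,0,1,1)/\sqrt2$, let later matrices be $I_2$, and take $w=(1,-1)$. Pad with zeros. ∎

**Lemma B.2 (Test Noise).** *For a fixed matrix $V\ne0$,*
$$\Pr[\|V\xi\|>r]\le\sqrt2\exp\big(-r^2/(4\sigma^2\|V\|^2)\big).$$

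*Proof.* A standard Gaussian vector $G\in\mathbb R^D$ has independent length and direction, and $\mathbb E\|G\|^{2j}\ge D^j$. So for unit $v$, the even moments of $v^T\xi/\sigma$ are at most those of $N(0,1)$. Hence $\mathbb Ee^{(v^T\xi)^2/(4\sigma^2)}\le\sqrt2$. The quantity $\|V\xi\|^2/\|V\|^2$ is a convex combination of such squares. Apply the inequalities of Jensen and Markov. ∎

**Lemma B.3 (Good Samples).** *There are absolute constants $C,C_0\ge1$ such that, for $\eta\in(0,1/2]$, the following hold with probability at least $1-Ce^{-\eta^2n/C}$.*

* *(G1) $|n_a-n/4|\le\eta n/4$ for all $a$.*
* *(G2) $\|\Xi^T\Xi-\sigma^2dI\|_{\rm op}\le C\sigma^2(\sqrt{nd}+n)$.*
* *(G3) If $n\ge C_0d$, each $J_a$ carries probability weights $\pi_j\le4/n_a$ with $\sum_{j\in J_a}\pi_j\xi_j=0$.*

*Property (G2) alone has probability at least $1-2e^{-n}$.*

*Proof.* (G1) follows from Hoeffding's inequality.

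For (G2) we use Theorems 5.39 and 5.58 of Vershynin (2012). Consider an $N\times N'$ matrix with $N\ge N'$. Suppose it has independent isotropic subgaussian rows, or independent isotropic subgaussian columns of length $\sqrt N$. Then its singular values lie within $C\sqrt{N'}+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/C}$, where $C$ depends only on the subgaussian norm. View $\Xi/\sigma$ as a $D\times n$ matrix. Apply this result to it if $n\le D$, and to its transpose otherwise, with $t$ a multiple of $\sqrt n$.

For (G3), condition on the clusters. We use the VC inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5) with Sauer's lemma. Except with probability $8(en_a/D)^De^{-n_a/512}$, every halfspace $\{\xi:v^T\xi\le0\}$ has empirical mass in $J_a$ within $1/4$ of its true mass. Under (G1) and for large $C_0$, this failure probability is at most $Ce^{-n/C}$. Every such halfspace then contains a quarter of the cluster. So for every $v$, some admissible weights give $v^T\sum_j\pi_j\xi_j\le0$. The admissible weighted means form a compact convex set that cannot be strictly separated from $0$, and hence contains $0$. ∎

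We call such samples *good*. In the high-dimensional limit we take $\eta=n^{-1/4}$.

## C Proofs for the XOR Problem

### C.1 Technical Lemmas

The following three lemmas are deterministic. They are proved in Section C.4. Let
$$N(s,t)=(\phi(s)+\phi(t))^{1/h}.$$

**Lemma C.1 (Four-Point Inequality).** *If $s_1,\dots,s_4\in\mathbb R^m$ satisfy $y_aF(s_a)\ge\gamma>0$, then*
$$\gamma^{2/h}\le\sum_i\big[N(s_{1i},s_{2i})^2+N(s_{3i},s_{4i})^2\big].$$

**Lemma C.2 (Rigidity).** *Fix $h$ and $L$. Consider a sequence of heads $F$ and entrywise nonnegative vectors $p_1,\dots,p_4$. Suppose $p_1\perp p_2$, $p_3\perp p_4$, $\sum_a\|p_a\|^2=1$ and $y_aF(p_a)\ge1-o(1)$. Then, uniformly in $t\in\mathbb R^4$,*
$$F\Big(\sum_at_ap_a\Big)=\sum_ay_a\phi(t_a)+o(1)\|t\|^h.$$

**Lemma C.3 (One Neuron).** *Let $\lambda\ge k_0$ and $\theta=\min\{\frac{\lambda-k_0}2,\frac{\lambda^2}{1+2\lambda}\}$. For real $b,\zeta,\zeta'$, the number $N=N(b+\zeta,-b+\zeta')$ satisfies*
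$$N^2\le\Big(1+\frac1\lambda\Big)(b^2+\lambda\zeta^2+\lambda\zeta'^2)-\frac{\theta\lambda}{1+\theta}\Big[\Big(\zeta-\frac{b_+}\lambda\Big)^2+\Big(\zeta'-\frac{(-b)_+}\lambda\Big)^2\Big],\tag{2}$$
$$N^2\le b^2+2b_+\zeta+2(-b)_+\zeta'+3(\zeta^2+\zeta'^2).\tag{3}$$

### C.2 Key Lemmas for Main Results

Let $f$ be a normalized network with margin $\gamma>0$. Write $W=U+V$, where the rows of $U$ lie in $\mathrm{span}(\mu_1,\mu_2)$ and the rows of $V$ are orthogonal to it. Put $p_a=(Wz_a)_+$. Then
$$U=\sum_ap_az_a^T,\qquad\|U\|^2=\sum_a\|p_a\|^2,\qquad p_1\perp p_2,\quad p_3\perp p_4.$$
Choose any $j_a\in J_a$, and put $\zeta_a=V\xi_{j_a}$, $b=W\mu_1$ and $b'=W\mu_2$. Lemma C.1 gives
$$\gamma^{2/h}\le\sum_i\big[N(b_i+\zeta_{1i},-b_i+\zeta_{2i})^2+N(b_i'+\zeta_{3i},-b_i'+\zeta_{4i})^2\big].\tag{4}$$
In this subsection $\mathbb E$ averages over uniform choices of the $j_a$, unless we say otherwise. Define $\hat k$ by
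$$\frac1{\hat k}=\max\Big\{\frac1k,\frac{\|\Xi\|_{\rm op}^2}{\min_an_a}\Big\}.$$
Then
$$Z:=\sum_a\mathbb E\|\zeta_a\|^2\le\|V\|^2/\hat k.\tag{5}$$

For the next two lemmas, assume that $S$ is good, $\kappa\ge\kappa_{\rm gen}+\delta$, and $f$ is a $(1-\epsilon)$-max-margin solution. Assume also that $\tau:=\epsilon+\eta+\sigma$ is below a sufficiently small constant. Since $\sigma^2\sqrt{d/n}=\sigma/\sqrt\kappa$, (G1) and (G2) give
$$1/k\le1/\hat k\le1/k+C\tau.\tag{6}$$
In particular $\hat k\ge k_0+\delta/8$.

**Lemma C.4 (Generalization Lemma).** *We have $\gamma^*(S)\ge1$ and $\gamma^*(S)^{2/h}\ge1+1/k-C\tau$. Moreover:*

*(i) $\sum_a\mathbb E\|\zeta_a-p_a/k\|^2\le C\tau$;*

*(ii) $\|V\|^2\le kZ+C\tau$;*

*(iii) $y_aF(p_a)\ge(1+1/k)^{-h/2}-C\sqrt\tau$ for every $a$.*

*Proof.* Taking $w_a=z_a$ in Lemma B.1 gives $\gamma^*\ge1$. Let $C_1$ be a large absolute constant. If $d<C_1n$, then $1/k\le4C_1\sigma^2$, and the second bound follows from the first.

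If $d\ge C_1n$, let $v_a$ be the minimum-norm solution of $v_a^T\xi_j=\mathbf 1[j\in J_a]/k$. By (G1) and (G2),
$$\|v_a\|^2\le\frac{n_a}{k^2\sigma^2d\,(1-C\sqrt{n/d})}\le\frac1k+C\tau.$$
The neuron $w_a=z_a+v_a$ has preactivation $1+1/k$ on $J_a$ and nonpositive preactivation on all other examples. Normalizing these four neurons gives
$$(\gamma^*)^{2/h}\ge\frac{(1+1/k)^2}{1+1/k+C\tau}\ge1+\frac1k-C\tau.$$

Now apply (2) with $\lambda=\hat k$ to each term of (4), and average:
$$1+\frac1k-C\tau\le\gamma^{2/h}\le\Big(1+\frac1{\hat k}\Big)\Big(1-\big(\|V\|^2-\hat kZ\big)\Big)-\frac1C\sum_a\mathbb E\|\zeta_a-p_a/\hat k\|^2.$$
By (5), both subtracted quantities are nonnegative. By (6), both are at most $C\tau$. Using (6) again gives (i) and (ii).

By (i), some choice of $j_a$ has $\|\zeta_a-p_a/k\|\le C\sqrt\tau$. Since $(Wz_a+p_a/k)_+=(1+1/k)p_a$, Lemma B.1 gives
$$(1+1/k)^h\,y_aF(p_a)\ge y_aF(Wz_a+\zeta_a)-C\sqrt\tau\ge\gamma-C\sqrt\tau.$$
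This proves (iii). ∎

**Lemma C.5 (The Overfitting Component is Small).** *We have $\|V\|^2\le C(\epsilon+1/\kappa)$. If $n\ge C_0d$, then $\|V\|^2\le8\epsilon$.*

*Proof.* If $\hat k<24$, then $k\le48$ by (6), and the first claim follows from $\|V\|\le1$. This case cannot occur when $n\ge C_0d$, since then $1/\kappa\le\sigma^2$. So assume $\hat k\ge24$.

Draw $j_a$ from the weights of (G3) if $n\ge C_0d$, and uniformly otherwise. Let $\beta=\max_a\|\mathbb E\xi_{j_a}\|$. In the first case $\beta=0$. In the second, $\beta^2\le\|\Xi\|_{\rm op}^2/\min_an_a\le C/\kappa$. In both cases
$$\sum_a\mathbb E\|\zeta_a\|^2\le4\|V\|^2/\hat k\le\|V\|^2/6.$$
Apply (3) to (4) and average. Using $\gamma\ge1-\epsilon$ and $\sum_a\|p_a\|\le2$,
$$1-2\epsilon\le\gamma^{2/h}\le\|U\|^2+4\beta\|V\|+\tfrac12\|V\|^2=1+4\beta\|V\|-\tfrac12\|V\|^2.$$
Hence $\|V\|^2\le8\epsilon+64\beta^2$. ∎

Let $q_a=n_a^{-1}\sum_{j\in J_a}\xi_j$. In the high-dimensional limit, good samples satisfy
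$$\langle q_a,q_{a'}\rangle=\mathbf 1[a=a']/k+o(1).\tag{7}$$

**Lemma C.6 (Structure Lemma).** *Consider the high-dimensional limit with $\kappa>\kappa_{\rm gen}$ and $\epsilon\to0$. The following holds uniformly over good samples and their $(1-\epsilon)$-max-margin solutions. The matrix $\Delta=V-\sum_ap_aq_a^T$ has $\|\Delta\|=o(1)$. For every center $z$ and every $\xi\perp\mu_1,\mu_2$, setting $t_a=z_a^Tz+q_a^T\xi$,*
$$\Big|(1+1/k)^{h/2}f(z+\xi)-\sum_ay_a\phi(t_a)\Big|\le o(1)\|t\|^h+C(\|t\|+\|\Delta\xi\|)^{h-1}\|\Delta\xi\|.\tag{8}$$

*Proof.* Lemma C.4(i) gives $Vq_a=p_a/k+o(1)$ and $Z=\|U\|^2/k^2+o(1)$. Expanding the square and using (7),
$$\|\Delta\|^2=\|V\|^2-\|U\|^2/k+o(1).$$
By Lemma C.4(ii), the right side is at most $o(1)$. So both sides tend to zero, and $\|U\|^2\to(1+1/k)^{-1}$. Lemma C.4(iii) now shows that Lemma C.2 applies to the vectors $p_a/\|U\|$. Finally, $W(z+\xi)=\sum_at_ap_a+\Delta\xi$, so (8) follows from Lemma C.2 and (1). The argument applies to every sequence of good samples and solutions, which gives uniformity. ∎

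### C.3 Proofs of Main Results

**Proof of Theorem 3.1.** Fix a small constant $\eta$ and take $c$ large. On a good sample, Lemma C.4(iii) gives
$$y_aF(Wz_a)=y_aF(p_a)\ge\tfrac12(1+1/k_0)^{-h/2}.$$
By (1), there is a constant $r>0$ such that $z_a+\xi$ is classified correctly whenever $\|V\xi\|\le r$. If $V=0$, the test error is zero. Otherwise, since $\|V\|\le1$ and $\sigma$ is small, Lemma B.2 gives
$$\mathcal L_{\mathcal D}(f)\le\exp\big(-r^2/(8\sigma^2\|V\|^2)\big).$$
Now apply Lemma C.5. The probability claim is trivial for $n\le c$. For $n>c$ it follows from Lemma B.3, once $c$ is large. ∎

**Proof of Theorem 3.2.** On good samples $\hat k\to k$. Apply (2) to (4) with $\lambda=\max(\hat k,k_0)$, and use (5). Every normalized network with positive margin satisfies
$$\gamma^{2/h}\le\Big(1+\frac1\lambda\Big)\Big(\|U\|^2+\frac\lambda{\hat k}\|V\|^2\Big)\le\frac{1+\lambda}{\hat k}\to\frac{1+\max(k,k_0)}k.$$
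For $k>k_0$, Lemma C.4 gives the matching lower bound.

For $k\le k_0$, let $w_a$ be the minimum-norm solution of $w_a^T\xi_j=\mathbf 1[y_{a(j)}=y_a]$. Then $w_a\perp\mu_1,\mu_2$ and $\|w_a\|^2\to2k$. The network $\sum_ay_a\phi(w_a^Tx)$ has margin $2$. After normalization,
$$\gamma^{2/h}\to\frac{2^{2/h}}{2k}=\frac{1+k_0}k.$$
Its output on a test example is independent of the label, so its test error is at least $1/2$. ∎

**Proof of Theorem 3.3.** Draw the orthonormal pair $(\mu_1,\mu_2)$ uniformly. Let $(x,y)$ be a test example, and let $\Pi$ project onto the span of the training inputs. The law of $(S,x,y)$ is rotation invariant. So it is unchanged if we apply to $x$ a uniformly random orthogonal map that fixes this span pointwise. Since $\|x\|$ is constant, the average error of $\mathcal A$ equals that of a randomized rule that sees only $S$ and $\Pi x$.

Condition on $\mu_1,\mu_2$ and on a sample satisfying (G2), an event of probability at least $1/4$. Let $\nu$ be the minimum-norm solution of
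$$\xi_j^T\nu=z_{a(j)}^T(\mu_1-\mu_2)\qquad(j\le n).$$
The right sides are $\pm1$, so $\|\nu\|^2\le2\kappa$.

Write $x=z+\xi$, and let $u$ be the projection of $\xi$ onto the span of the $\xi_j$. Its density $\varrho(u)\propto(1-\|u\|^2/(\sigma^2D))_+^{(D-n-2)/2}$ is radially nonincreasing. The pair $(z,u)$ determines $\Pi x$. The pairs $(\mu_1,u)$ and $(\mu_2,u+\nu)$ give the same $\Pi x$ and opposite labels. The conditional error is therefore at least
$$\frac14\int\min\{\varrho(u),\varrho(u+\nu)\}\,du=\frac12\Pr\Big[X\ge\frac{\|\nu\|}{2\sigma}\Big],$$
where $X$ is a one-dimensional marginal of $\xi/\sigma$ in the noise space.

The density of $X$ is $c_D(1-t^2/D)_+^{(D-3)/2}$, with $c_D$ bounded below. It is thus at least $e^{-t^2}/C$ for $t^2\le D/2$. Integrate over $[\sqrt\kappa/\sigma,\sqrt\kappa/\sigma+1]$ and use $1\le\kappa/\sigma^2\le d/c$. The average error is at least $e^{-C\kappa/\sigma^2}$ for an absolute $C$, so some $\mu_1,\mu_2$ attains this bound. ∎

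**Proof of Theorem 3.4(a).** Fix $0<\beta<\min(1,\kappa_{\rm uc}^2/\kappa^2)$. Since $\kappa_{\rm uc}=2(1+2^{1/h})$, we can choose $s$ with
$$\frac1{1+2^{1/h}}<s<1,\qquad\beta s^2\kappa^2<4.$$
We construct $S'\sim\mathcal D^n$, with the same cluster assignments as $S$, on which $f=\mathcal A(S)$ makes many errors.

*The coupling.* Mark the first $\lfloor\beta n/4\rfloor$ indices of each cluster. Define $u^{(1)},\dots,u^{(4)}\in\mathbb R^n$ by
$$u^{(a)}_j=\begin{cases}-s&j\text{ marked and }j\in J_a,\\ s&j\text{ marked and }j\notin J_a,\\0&j\text{ unmarked}.\end{cases}$$
These four vectors are orthogonal, with squared norms at most $\beta s^2n$. Let
$$B=k\sum_an_a^{-1}\mathbf 1_{J_a}(u^{(a)})^T.$$
Under (G1) and for large $n$, the marking is possible and $\|B\|_{\rm op}^2\le(1+o(1))\beta s^2\kappa^2/4<1$. If (G1) fails, set $B=0$.

Generate $\Xi$ by rescaling the columns of a standard Gaussian matrix $G\in\mathbb R^{D\times n}$ to length $\sigma\sqrt D$. With $\tilde G$ an independent copy, generate the noise $\Xi'$ of $S'$ in the same way from
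$$G'=GB+\tilde G(I-B^TB)^{1/2}.$$
Given the clusters, $G'$ is standard Gaussian. Hence $S'\sim\mathcal D^n$.

*The errors.* Apply the singular value bound quoted in Lemma B.3 to $[G,\tilde G]$ and to $G'$. With probability tending to one, $\|G^TG'/D-B\|_{\rm op}=o(1)$, and all columns of $G$ and $G'$ have length $(1+o(1))\sqrt D$. Then $\|\Xi^T\Xi'/(\sigma^2d)-B\|_{\rm op}=o(1)$, which gives
$$\|\Xi'^Tq_a-u^{(a)}\|=o(\sqrt n).$$
Also $\|\Delta\Xi'\|\le\|\Delta\|\,\|\Xi'\|_{\rm op}=o(\sqrt n)$. So for all but $o(n)$ indices $j$, we have $\|\Delta\xi_j'\|=o(1)$ and $q_a^T\xi_j'=u_j^{(a)}+o(1)$ for every $a$.

For such a marked index in $J_1$, the vector $t$ in (8) is $(1-s,-1+s,s,s)+o(1)$. Therefore
$$(1+1/k)^{h/2}f(x_j')=(1-s)^h-2s^h+o(1)<0.$$
The other clusters are symmetric. Thus $yf(x)<0$ on at least a $\beta-o(1)$ fraction of $S'$, while $\mathcal L_{\mathcal D}(f)=o(1)$ by Theorem 3.1.

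*The bounds.* Suppose a useful class $\mathcal H$ has UC bound $u$. With probability at least $1/2-o(1)$, the events above hold, $f\in\mathcal H$, and the UC bound holds on $S'$. Hence $u\ge\beta-o(1)$.

For the one-sided bound, reverse the labels of $S'$ to get $\bar S'\sim\bar{\mathcal D}^n$. Then $\mathcal L_{\bar{\mathcal D}}(f)\ge1-o(1)$ and $\mathcal L_{\bar S'}(f)\le1-\beta+o(1)$, and the same union bound applies. Since $\beta$ was arbitrary, the result follows. ∎

**Proof of Theorem 3.4(b).** Only the upper bound remains. Let $\mathcal H$ consist of all $(1-\epsilon)$-max-margin solutions of all good samples. It is useful for large $n$.

Let $\mathcal Q$ be any distribution of examples $(z_a+\xi,y_a)$ with $\xi\perp\mu_1,\mu_2$ and $\mathbb E_{\mathcal Q}\,\xi\xi^T\preceq vI$, where $v=O(1)$. We claim that, uniformly over $f\in\mathcal H$,
$$\sqrt{\mathcal L_{\mathcal Q}(f)}\le3\sqrt{v/k}+o(1).\tag{9}$$
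Take $q_a$ and $\Delta$ from a good sample for which $f$ is a solution. Let $u=(q_a^T\xi)_a\in\mathbb R^4$, and let $e$ be the right side of (8). By (7), and because $h=1$,
$$\mathbb E_{\mathcal Q}\,uu^T\preceq(v/k+o(1))I,\qquad\mathbb E_{\mathcal Q}\,e^2=o(1).$$
Let $\mathbf y=(1,1,-1,-1)^T$ and $Q=\frac32I+\frac34\mathbf y\mathbf y^T$. Then $\operatorname{tr}Q=9$ and $Q^{-1}=\frac23I-\frac19\mathbf y\mathbf y^T$.

If an example in cluster 1 is misclassified, (8) gives
$$1\le-u_1+(u_3)_++(u_4)_++e=\ell^Tu+e,$$
where $\ell=(-1,0,\ell_3,\ell_4)$ with $\ell_3,\ell_4\in\{0,1\}$. If $\ell$ has $r$ nonzero entries, then
$$\ell^TQ^{-1}\ell=\frac{2r}3-\frac{r^2}9=1-\Big(1-\frac r3\Big)^2\le1.$$
By Cauchy–Schwarz, $1\le\sqrt{u^TQu}+e$. By symmetry, this holds for misclassified examples in every cluster. Taking $L^2(\mathcal Q)$ norms proves (9).

For $\mathcal Q=\mathcal D$ we may take $v=\sigma^2$, so $\sup_{\mathcal H}\mathcal L_{\mathcal D}=o(1)$. For the empirical distribution of any good sample $S$, (G2) allows $v=(1+o(1))/\kappa$. So $\sup_{\mathcal H}\mathcal L_S\le36/\kappa^2+o(1)$. Since losses lie in $[0,1]$, this proves the upper bound. ∎

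### C.4 Proofs of Technical Lemmas

#### C.4.1 Areas under one ReLU layer

Let $|u\wedge v|=(\|u\|^2\|v\|^2-\langle u,v\rangle^2)^{1/2}$ be the area spanned by two vectors. Put $\mathcal P=\{1,2\}$ and $\mathcal N=\{3,4\}$. For entrywise nonnegative vectors $r_1,\dots,r_4$, write $r_A=\sum_{a\in A}r_a$. Let $K$ be the Gram matrix of $r_{\mathcal P},r_{\mathcal N}$, and define
$$\Phi=|r_{\mathcal P}\wedge r_{\mathcal N}|=\sqrt{\det K},$$
$$\Psi=\max\big\{|r_A\wedge r_B|:A\subseteq\mathcal P,\ B\subseteq\mathcal N,\ |A|=1\text{ or }|B|=1\big\}.$$

**Lemma C.7 (One Layer).** *Let $\|M\|^2=2$ and $r_a'=(Mr_a)_+$. Define $K',\Phi',\Psi'$ from the $r'_a$. Then:*

*(a) $\Psi'\le\Psi$.*

*(b) Either $\Phi'\le\sqrt{15/8}\,\Psi$, or else $K$ is invertible, $\operatorname{tr}(K^{-1}K')\le2$ and $\Phi'\le\Phi$.*

*Proof of (a).* By symmetry it suffices to bound $|r_A'\wedge r_3'|$ for $A\subseteq\mathcal P$. We may assume $r_3\ne0$. For $a\in\mathcal P$, write $r_a=t_ar_3+e_a$ with $e_a\perp r_3$. Nonnegativity gives $t_a\ge0$. Split $M=M^\parallel+M^\perp$ by projecting each row onto $r_3$ and its orthogonal complement.

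Let $v$ be row $i$ of $M$. ReLU is positively homogeneous, nondecreasing and 1-Lipschitz, so
$$r'_{ai}-t_ar'_{3i}=\theta_{ai}\,v^Te_a\quad\text{for some }\theta_{ai}\in[0,1].$$
The norm of $\theta_1e_1+\theta_2e_2$ is maximized over $[0,1]^2$ at a vertex, so it is at most $\Psi/\|r_3\|$. Summing over $a\in A$, and then summing squares over $i$, gives
$$\Big\|r_A'-\sum_{a\in A}t_ar_3'\Big\|\le\|M^\perp\|\,\Psi/\|r_3\|.$$
Also $\|r_3'\|\le\|M^\parallel\|\|r_3\|$. Hence $|r_A'\wedge r_3'|\le\|M^\parallel\|\|M^\perp\|\Psi\le\Psi$.

*Proof of (b).* If a class sum is zero, then $\Phi'=0$. Otherwise rescale each class so that $\|r_{\mathcal P}\|=\|r_{\mathcal N}\|=1$. This does not affect the claim. Put $\rho=\langle r_{\mathcal P},r_{\mathcal N}\rangle\in[0,1]$, so that $\Phi^2=1-\rho^2$.

Let $\Theta$ be the largest of the areas $|r_A\wedge r_{\mathcal N}|$ and $|r_{\mathcal P}\wedge r_B|$, over $A\subseteq\mathcal P$ and $B\subseteq\mathcal N$. Put $\chi=\Theta^2-\Phi^2\ge0$. Since $\langle r_A,r_{\mathcal P}-r_A\rangle\ge0$, we have $\|r_A-r_{\mathcal P}/2\|\le1/2$, and likewise for $\mathcal N$. Thus $\Theta\le(1+\Phi)/2$, and
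$$\chi\le(1+2\Phi-3\Phi^2)/4\le1/3.$$
Define
$$\Sigma=K+\frac\chi8\begin{pmatrix}9&3\\3&9\end{pmatrix}.$$
For a row $v$ of $M$, let $R=(R_1,R_2)$ be the corresponding coordinates of $r'_{\mathcal P}$ and $r'_{\mathcal N}$. We claim that
$$\omega^TR\le\|v\|\sqrt{\omega^T\Sigma\omega}\qquad\text{for all }\omega\in\mathbb R^2.\tag{10}$$
We have $R_1=v^Tr_A$ and $R_2=v^Tr_B$, where $A$ and $B$ are the sets on which the neuron is active.

If $\omega\le0$, then (10) is trivial. If $\omega\ge0$, nonnegativity gives
$$\|\omega_1r_A+\omega_2r_B\|^2\le\|\omega_1r_{\mathcal P}+\omega_2r_{\mathcal N}\|^2\le\omega^T\Sigma\omega,$$
and (10) follows.

By symmetry and scaling, the remaining case is $\omega=(1,-t)$ with $t>0$. Put $\rho_A=\langle r_A,r_{\mathcal N}\rangle\in[0,\rho]$ and $t'=\min(t,\rho_A)$. Since $R_2\ge(v^Tr_{\mathcal N})_+$, we have $R_1-tR_2\le v^T(r_A-t'r_{\mathcal N})$. Moreover,
$$\begin{aligned}\|r_A-t'r_{\mathcal N}\|^2&=|r_A\wedge r_{\mathcal N}|^2+(\rho_A-t)_+^2\\&\le\Theta^2+(\rho-t)^2\\&=\omega^T\Sigma\omega-\tfrac\chi8(1-3t)^2.\end{aligned}$$
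This proves (10).

If $\Sigma$ is singular, (10) places every $R$ on one line through the origin, so $\Phi'=0$. Otherwise (10) gives $R^T\Sigma^{-1}R\le\|v\|^2$. Summing over rows yields $\operatorname{tr}(\Sigma^{-1}K')\le2$. By AM–GM, $\det K'\le\det\Sigma$.

If $\chi=0$, then $\Sigma=K$ and the second alternative holds. If $\chi>0$, the maximum defining $\Theta$ is attained at a singleton, so $\Theta\le\Psi$. Using $\chi\le1/3$ and $1-\rho\le\Phi^2$,
$$\begin{aligned}\det\Sigma&=\big(1+\rho+\tfrac32\chi\big)\big(1-\rho+\tfrac34\chi\big)\\&=\Phi^2+\chi\big(\tfrac32+\tfrac34(1-\rho)+\tfrac98\chi\big)\\&\le\tfrac54\Phi^2+\tfrac{15}8\chi\le\tfrac{15}8\Theta^2.\end{aligned}$$
So the first alternative holds. ∎

#### C.4.2 Proof of Lemma C.1

*Shallow model.* Discarding terms of the wrong sign,
$$4\gamma\le\sum_ay_aF(s_a)\le4m^{h/2-1}\Big[\sum_{\alpha_i=1}N(s_{1i},s_{2i})^h+\sum_{\alpha_i=-1}N(s_{3i},s_{4i})^h\Big].$$
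The bracket has $m$ terms, so Hölder's inequality gives the claim.

*Deep model.* Put $p_a=(s_a)_+$. These vectors are nonzero because $F(s_a)\ne0$. We first balance each class. Let
$$\lambda_1=\frac{\|p_2\|}{\|p_1\|+\|p_2\|},\qquad\lambda_2=1-\lambda_1,$$
and define $\lambda_3,\lambda_4$ likewise. Put $r_a=\sqrt8\,\lambda_ap_a$. Then $\|r_1\|=\|r_2\|$ and $\|r_1\|^2\le2\|p_1\|\|p_2\|$. Consequently
$$\|r_{\mathcal P}\|^2\le4\|p_1\|\|p_2\|+4\langle p_1,p_2\rangle=2\|p_{\mathcal P}\|^2-2(\|p_1\|-\|p_2\|)^2,\tag{11}$$
and likewise for $\mathcal N$.

Pass the $r_a$ through the layers of $g$. Let $X_\ell,Y_\ell$ be the two class sums after $\ell$ layers, for $0\le\ell\le L-2$. Define $K_\ell,\Phi_\ell,\Psi_\ell$ accordingly. Equal norms and nonnegativity give $\|r_a\|\le\|X_0\|/\sqrt2$ for $a\in\mathcal P$, and likewise for $\mathcal N$. By Lemma C.7(a),
$$\sqrt{15/8}\,\Psi_\ell\le\sqrt{15/16}\,\|X_0\|\|Y_0\|\quad\text{for all }\ell.\tag{12}$$
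By Lemma C.7(b) and induction, $\Phi_\ell\le\|X_0\|\|Y_0\|$ for all $\ell$.

Let $X=X_{L-2}$ and $Y=Y_{L-2}$. Homogeneity gives $w^TX=\lambda_1F(p_1)+\lambda_2F(p_2)\ge\gamma$, and similarly $w^TY\le-\gamma$. Write $w=w_+-w_-$, so that $\|w_+\|\|w_-\|\le1$. The vectors $w_\pm,X,Y$ are nonnegative, and
$$w_+^TX\ge\gamma+w_-^TX,\qquad w_-^TY\ge\gamma+w_+^TY.$$
By the Cauchy–Binet formula and Cauchy–Schwarz,
$$\gamma^2\le(w_+^TX)(w_-^TY)-(w_-^TX)(w_+^TY)\le|w_+\wedge w_-|\,|X\wedge Y|\le\Phi_{L-2}.$$
Altogether,
$$\gamma^2\le\Phi_{L-2}\le\|X_0\|\|Y_0\|\le2\|p_{\mathcal P}\|\|p_{\mathcal N}\|\le\|p_{\mathcal P}\|^2+\|p_{\mathcal N}\|^2.\tag{13}$$
Since $h=1$, this is the claim. ∎

#### C.4.3 Proof of Lemma C.2

*Shallow model.* Let $\tilde p_a$ be the restriction of $p_a$ to the coordinates with $\alpha_i=y_a$. These four vectors have disjoint supports, and $y_aF(\tilde p_a)\ge y_aF(p_a)\ge1-o(1)$. By Hölder's inequality,
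$$\sum_ay_aF(\tilde p_a)\le4\Big(\sum_a\|\tilde p_a\|^2\Big)^{h/2}\le4.$$
So $F(\tilde p_a)\to y_a$ and $\|p_a-\tilde p_a\|\to0$. Disjointness gives $F(\sum_at_a\tilde p_a)=\sum_a\phi(t_a)F(\tilde p_a)$. Now apply (1).

*Deep model.* Use the construction in the preceding proof with $s_a=p_a$ and $\gamma=\min_ay_aF(p_a)$. The right side of (13) equals $1$, so every term of (13) tends to $1$. Together with (11), this gives $\|p_a\|\to1/2$ and
$$X_0=\sqrt2\,p_{\mathcal P}+o(1),\qquad Y_0=\sqrt2\,p_{\mathcal N}+o(1),\qquad\|X_0\|,\|Y_0\|\to1.$$

Work backward from $\Phi_{L-2}\to1$. By (12), the second alternative of Lemma C.7(b) eventually holds at every layer, and $\Phi_\ell\to1$ for every $\ell$. In particular $K_0\to I$. The two eigenvalues of $K_{\ell-1}^{-1/2}K_\ell K_{\ell-1}^{-1/2}$ have sum at most $2$ and product tending to $1$, so both tend to $1$. By induction, $K_\ell\to I$ for all $\ell$.

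Next we identify the weights. The matrix
$$M_\ell^\circ=X_\ell X_{\ell-1}^T+Y_\ell Y_{\ell-1}^T$$
is entrywise nonnegative, and $\|M_\ell^\circ\|^2\to2$. We have $X_\ell\le(M_\ell)_+X_{\ell-1}$ entrywise, and likewise for $Y_\ell$. Hence
$$\langle(M_\ell)_+,M_\ell^\circ\rangle\ge\|X_\ell\|^2+\|Y_\ell\|^2\to2.$$
Since $\|M_\ell\|^2=2$, this forces $\|(M_\ell)_+-M_\ell^\circ\|\to0$, and then $\|M_\ell-M_\ell^\circ\|\to0$. Similarly, $w^T(X-Y)\ge2-o(1)$ forces $\|w-(X-Y)\|\to0$.

A nonnegative matrix maps nonnegative vectors to nonnegative vectors, on which ReLU is the identity. Composing the $M_\ell^\circ$ and using $K_\ell\to I$, we get
$$F(s)=4\langle p_{\mathcal P}-p_{\mathcal N},s_+\rangle+o(1)\|s\|\qquad\text{uniformly in }s.\tag{14}$$

Finally, $K_0\to I$ and nonnegativity imply $\langle p_a,p_{a'}\rangle\to0$ for $a\ne a'$. In each coordinate, keep only one largest entry among the four vectors and set the others to zero. This makes the supports disjoint. It changes $p_a$ by a vector of squared norm at most $\sum_{a'\ne a}\langle p_a,p_{a'}\rangle=o(1)$. Therefore
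$$\Big(\sum_at_ap_a\Big)_+=\sum_a(t_a)_+p_a+o(1)\|t\|.$$
Substitute this into (14) and use $\|p_a\|^2\to1/4$. ∎

#### C.4.4 Proof of Lemma C.3

By symmetry, assume $b\ge0$. Put $s=b+\zeta$ and $t=-b+\zeta'$.

For (3), note that $N^2\le(s_++t_+)^2\le\max\{s^2,\zeta'^2,(\zeta+\zeta')^2\}$. The right side of (3) is at least $s^2+2\zeta^2+2\zeta'^2$, which dominates all three terms.

For (2), put
$$T=(1+1/\lambda)(b^2+\lambda\zeta^2+\lambda\zeta'^2),\qquad E=\lambda\big[(\zeta-b/\lambda)^2+\zeta'^2\big].$$
Expanding gives $T=s^2+\zeta'^2+E$. If $t\le0$, then $N^2\le s^2\le T-E$, which suffices.

If $t>0$, it suffices to show $T\ge(1+\theta)N^2$, since then $T-N^2\ge\frac\theta{1+\theta}T\ge\frac\theta{1+\theta}E$. If $s\le0$, this follows from $N=t\le\zeta'$ and $\theta\le\lambda$.

Suppose $s,t>0$. Minimizing $T$ over $b$ with $s,t$ fixed gives
$$T\ge s^2+t^2+2\lambda st+\frac{\lambda^2}{1+2\lambda}(s-t)^2.$$
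We also have
$$N^2\le s^2+t^2+2k_0st.\tag{15}$$
To see this, scale to $s=1+x$ and $t=1-x$. Then
$$N^2=\Big(2\sum_{j\ge0}\binom h{2j}x^{2j}\Big)^{2/h}.$$
The coefficients are nonnegative for $1\le h\le2$, so $N^2$ is convex in $x^2$. The right side of (15) is affine in $x^2$, and the two sides agree at $x=0$ and $x=1$. This proves (15). Subtracting,
$$T-N^2\ge2(\lambda-k_0)st+\frac{\lambda^2}{1+2\lambda}(s-t)^2\ge\theta(s+t)^2\ge\theta N^2.\qquad∎$$
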